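# Limited samples act as a ridge on shape distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The Procrustes shape distance between two neural representations is usually computed on $M$ sampled stimuli. Pospisil et al. (2024) showed that this plug-in estimate can fall far below the true distance. We ask what it measures instead, and we find that it tracks a population distance between ridge-regularized kernels. Suppose responses have squared norm at most $b$. When $M-1$ is Poisson with mean $t$, the root-mean-square plug-in distance is at least the regularized distance with ridge $b/t$, and this ridge cannot be reduced by any constant factor. Conversely, it exceeds the regularized distance with any ridge $\lambda$ by at most $\sqrt{2t\lambda}$. Both bounds have versions for fixed $M$, and neither needs any further assumption on the networks. They yield bias bounds that shrink with the true distance, and they determine the chance level of shape similarity for networks with a $1/k$ eigenspectrum.

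## 1 Introduction

Shape metrics compare two neural representations after rotating one onto the other (Williams et al., 2021). In practice the rotation is fitted to finitely many stimuli, so it overfits. Pospisil et al. (2024) bounded the worst-case error of the resulting plug-in estimator for $N$ neurons and $M$ stimuli. Their experiments also show effects that a worst-case bound cannot describe: the bias fades as the networks become similar, and it depends on their eigenspectra.

The plug-in estimator has small variance in every dimension. So even when it is far from the true distance, it reliably reports *some* property of the two networks. Here we ask what that property is.

We show that sampling $M$ stimuli acts like adding a ridge of order $1/M$ to both population kernels. The argument rests on an inequality for rank-one updates of the nuclear norm, whose right-hand side is exactly the derivative of the regularized distance's nuclear-norm term. This lets us exchange samples for regularization without losing constants or logarithms.

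The idea that subsampling regularizes is familiar from least squares and random features (LeJeune et al., 2020; Dereziński et al., 2020; Jacot et al., 2020). Those results use high-dimensional limits, Gaussian features or determinantal designs. Ridge-shifted Bures distances appear in Minh (2022). Harvey et al. (2024) compared the Procrustes distance on a fixed dataset with the Euclidean distance between kernels, through a participation ratio. Xiong et al. (2026) showed that the square of the latter has an unbiased estimator with dimension-free variance, and that the squared Procrustes distance has no unbiased estimator. We know of no earlier two-sided description of the plug-in shape distance for an arbitrary pair of networks.

## 2 Background and Problem Setting

We use the setting of Pospisil et al. (2024). Two networks $h_i,h_j:\mathcal Z\to\mathbb R^N$ receive an input $z\sim P$, and

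$$\|h_i(z)\|_2^2,\ \|h_j(z)\|_2^2\le b\quad\text{almost surely}.\tag{1}$$

In their notation, $b=B^2N$. We do not need mean-centering. With $\Sigma_{ij}=\mathbb E[h_i(z)h_j(z)^\top]$, the squared Procrustes distance is

$$\rho^2=\min_{Q\in\mathcal O(N)}\mathbb E\|h_i(z)-Qh_j(z)\|_2^2=\operatorname{Tr}\Sigma_{ii}+\operatorname{Tr}\Sigma_{jj}-2\|\Sigma_{ij}\|_*.$$

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values and $\|A\|_*$ for their sum.

**Plug-in estimator.** The estimator $\hat\rho^2$ replaces $P$ by the empirical distribution of independent inputs $z_1,\dots,z_M$. It depends only on the $M\times M$ kernel matrices $\hat K_i,\hat K_j$, where $(\hat K_i)_{ml}=h_i(z_m)^\top h_i(z_l)/M$.

The nuclear norm is convex, and an empirical mean is the average of its leave-one-out versions. Hence $\mathbb E\hat\rho^2$ is at most $\rho^2$ and is nondecreasing in $M$. Changing one input moves $\hat\rho^2$ by at most $4b/M$, so McDiarmid's inequality gives

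$$|\hat\rho^2-\mathbb E\hat\rho^2|\le b\sqrt{8\log(2/\delta)/M}$$

with probability at least $1-\delta$. We therefore study the mean.

**Ridge-regularized distances.** Choose $X,Y\in\mathbb R^{n\times N}$ with $X^\top X=\Sigma_{ii}$, $Y^\top Y=\Sigma_{jj}$ and $X^\top Y=\Sigma_{ij}$. For finitely many stimuli with probabilities $p_z$, one can take the rows to be $\sqrt{p_z}\,h_i(z)^\top$ and $\sqrt{p_z}\,h_j(z)^\top$. The population kernels are $K_i=XX^\top$ and $K_j=YY^\top$. Define

$$F_\lambda(h_i,h_j)=\left\|\begin{bmatrix}\Sigma_{ij}&\sqrt\lambda\,X^\top\\ \sqrt\lambda\,Y&\lambda I_n\end{bmatrix}\right\|_*-n\lambda.\tag{2}$$

This does not depend on the choice of $X,Y$ (App. A). The quantity

$$\beta_\lambda^2=\operatorname{Tr}\Sigma_{ii}+\operatorname{Tr}\Sigma_{jj}-2F_\lambda(h_i,h_j)$$

is the squared Bures distance between $K_i+\lambda I$ and $K_j+\lambda I$.

At $\lambda=0$ we recover $\rho$. For large $\lambda$ we recover a multiple of $\kappa=\|K_i-K_j\|_F$, the Euclidean distance underlying centered kernel alignment. Indeed, if $s$ bounds the eigenvalues of $\Sigma_{ii}$ and $\Sigma_{jj}$, then

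$$\frac{\kappa^2}{4(\lambda+s)}\le\beta_\lambda^2\le\frac{\kappa^2}{4\lambda}.\tag{3}$$

**Gains.** A *gain* is a measurable function $g:\mathcal Z\to(0,\infty)$ that is bounded away from $0$ and $\infty$. Replacing $(h_i,h_j)$ by $(gh_i,h_j/g)$ changes neither the true nor the empirical cross-covariance, but it does change $F_\lambda$. We remove this dependence by setting

$$V_\lambda(g)=\operatorname{Tr}\Sigma_{ii}+\operatorname{Tr}\Sigma_{jj}-2F_\lambda(gh_i,h_j/g),\qquad \rho_\lambda^2=\sup_gV_\lambda(g).\tag{4}$$

The traces in (4) are those of the original networks. We call $\rho_\lambda$ the *ridge shape distance*. It is nonincreasing in $\lambda$ and satisfies $\beta_\lambda\le\rho_\lambda\le\rho$.

## 3 Results

We first show that sampling hides no more of the distance than a ridge does. We then prove a converse and deduce bounds on the bias. Assumption (1) is in force throughout, and the sample size is always independent of the inputs.

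### 3.1 A sharp lower bound on the plug-in distance

The following lemma bounds what can be gained by refitting the rotation after one new stimulus arrives.

**Lemma 1** (App. B.1). *Let $L\succeq0$, and let $x,y$ be vectors with $\|x\|_2\|y\|_2\le b$. Then*

$$\|L+xy^\top\|_*\le\operatorname{Tr}L+x^\top y+\frac b2\,(x-y)^\top(L+bI)^{-1}(x-y).$$

The first two terms are what the old rotation achieves. The last term is the cost of overfitting, and it is where the ridge enters. Accumulating it along a Poisson stream of stimuli gives our main result.

**Theorem 1** (App. B.2). *If $M-1$ is Poisson with mean $t>0$, then*

$$\mathbb E\hat\rho^2\ \ge\ \rho_{b/t}^2.\tag{5}$$

*If instead $M$ is fixed, then for every $t>0$ and $\delta\in(0,1)$,*

$$\rho^2-\mathbb E\hat\rho^2\le\frac{\rho^2-\rho^2_{b/t}}{\mathbb P[\mathrm{Poisson}(t)<M]},\qquad \mathbb E\hat\rho^2\ge\rho^2_{b/((1-\delta)M)}-e^{-\delta^2M/2}\rho^2.\tag{6}$$

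The bound remains informative when $M\ll N$. For example, (3) and (5) give $\mathbb E\hat\rho^2\ge\kappa^2/(4s+4b/t)$.

The next result shows that (5) is asymptotically attained for every pair of networks and every ridge, once the pair is embedded in high-dimensional background activity.

**Proposition 1** (App. B.3). *Fix $\lambda>0$ and networks $f_i,f_j$ with squared norms at most $b_0$. Append to both the same $D$ neurons, whose responses are fresh independent signs scaled by $\sqrt{\lambda t/D}$, and put $b=b_0+\lambda t$. If $t\to\infty$ and $D$ grows fast enough, both sides of (5) converge to $\beta_\lambda^2(f_i,f_j)$. Moreover, (5) is false in general if $b/t$ is replaced by $cb/t$ for any constant $c<1$.*

### 3.2 A converse bound

Whatever the plug-in estimator detects also survives a ridge of comparable size.

**Theorem 2** (App. B.4). *Let $M$ be fixed or random, with $\mathbb E[M-1]=t>0$. For every $\lambda>0$,*

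$$\sqrt{\mathbb E\hat\rho^2}\ \le\ \rho_\lambda+\sqrt{2t\lambda}.\tag{7}$$

*If $M$ is fixed and $\mu>4\lambda$, then also*

$$\Big(1-2\sqrt{\lambda/\mu}\Big)\,\mathbb E\Big[\hat\rho^2\,\mathbf 1\{\hat K_i+\hat K_j\succ\mu I\}\Big]\le\rho_\lambda^2.\tag{8}$$

For a Poisson sample size, the two theorems give

$$\rho_{b/t}\ \le\ \sqrt{\mathbb E\hat\rho^2}\ \le\ \rho_{\varepsilon^2b/t}+\varepsilon\sqrt{2b}\qquad\text{for every }\varepsilon>0.$$

Here $\sqrt{2b}$ is the largest distance that (1) allows. So, up to a fraction $\varepsilon$ of the full range, the plug-in distance lies between two ridge shape distances whose ridges differ by a factor depending only on $\varepsilon$. Inequality (8) removes the additive term when the sampled kernels are well conditioned, which can be checked from the data.

The order of the remainder in (7) is optimal (Sec. 4). The gains are also needed. If $h_j=0$ and $\Sigma_{ii}=(b/N)I$, then $\mathbb E\hat\rho^2=b$, whereas (3) shows that $\beta_\lambda\to0$ as $N\to\infty$.

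When variance is spread over many scales, the lower bound is accurate at all sample sizes at once.

**Theorem 3** (App. B.5). *Suppose that $s_k(\Sigma_{ii}),s_k(\Sigma_{jj})\le\eta b/k$ for all $k$, where $0<\eta<1$. If $M-1$ is Poisson with mean $t>0$, then*

$$0\le\mathbb E\hat\rho^2-\rho_{b/t}^2\le4b\sqrt\eta\,\log(e/\eta).$$

Eigenvalues proportional to $1/k$, close to those reported in mouse visual cortex (Stringer et al., 2019), satisfy the hypothesis with $\eta=1/\log N$. For such networks, $\mathbb E\hat\rho^2=\rho^2_{b/t}+o(b)$ as $N\to\infty$. This holds uniformly in $t$, however the two networks are related.

### 3.3 Bias bounds for individual pairs of networks

Theorem 1 reduces bounding the bias to a deterministic calculation. Rotate $h_j$ optimally, so that $\Sigma_{ij}$ is symmetric and positive semidefinite. Let $\Sigma_\Delta=\mathbb E[(h_i-h_j)(h_i-h_j)^\top]$, so that $\operatorname{Tr}\Sigma_\Delta=\rho^2$.

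**Corollary 1** (App. B.6). *Let $M\ge2$ be fixed. For every $\Theta\succeq0$ with $\Sigma_{ij}+\Theta\succ0$,*

$$0\le\rho^2-\mathbb E\hat\rho^2\le8\operatorname{Tr}\Theta+\frac{4b}{M-1}\operatorname{Tr}\big[\Sigma_\Delta(\Sigma_{ij}+\Theta)^{-1}\big].$$

*In particular, with the second bound applying when $\Sigma_{ij}$ is invertible,*

$$\rho^2-\mathbb E\hat\rho^2\le\min\left\{12\sqrt{\frac b{M-1}}\,\operatorname{Tr}\Sigma_\Delta^{1/2},\ \ \frac{4b\,\rho^2}{(M-1)\,s_N(\Sigma_{ij})}\right\}.\tag{9}$$

Pospisil et al. (2024) give an upper bound of order $bN\sqrt{\log N/M}$ and an example with error of order $b\sqrt{N/M}$. The elementary inequality $\|A\|_*\le\sqrt N\|A\|_F$ already shows that the latter is the worst-case order.

What (9) adds is dependence on the pair. Its first term is at most $12\rho\sqrt{br/(M-1)}$, where $r$ is the rank of $\Sigma_\Delta$. This bound shrinks in proportion to the true distance, and it counts only the directions in which the aligned networks disagree. The second term gives a *relative* bias of order $1/M$ at every sample size. Both agree with the observation of Pospisil et al. that plug-in estimates are accurate for similar networks.

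### 3.4 Stochastic networks

Suppose responses carry bounded, mean-zero noise that is independent across networks and trials given the stimulus. Pospisil et al. (2024) estimate the traces without bias from two replicates, and they leave the cross-covariance estimator unchanged. The remaining bias comes entirely from the nuclear norm. It therefore equals the bias of $\hat\rho^2$ for the noisy networks, viewed as deterministic functions of stimulus and noise together. Our results describe this bias once $b$ is taken to bound the noisy responses.

## 4 Application to the Chance Level of Shape Similarity

The lower bound of Pospisil et al. (2024) uses two independent networks of random signs. For such networks the ridge shape distance has a closed form, whatever the spectrum.

**Proposition 2** (App. B.7). *Let the $2N$ neurons be independent, with the $k$th neuron of each network equal to $\pm\sqrt{v_k}$ with equal probability. Then*

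$$\rho_\lambda^2=2\sum_{k=1}^N\Big(\sqrt{v_k+\lambda}-\sqrt\lambda\Big)^2.\tag{10}$$

*Suppose further that $v_k\propto1/k$ and $M=\lceil N^\gamma\rceil$, with $0<\gamma<1$. The true cosine shape similarity is zero, but its plug-in estimate satisfies*

$$\mathbb E\left[\frac{\|\hat\Sigma_{ij}\|_*}{\sqrt{\operatorname{Tr}\hat\Sigma_{ii}\operatorname{Tr}\hat\Sigma_{jj}}}\right]\longrightarrow1-\gamma\qquad\text{as }N\to\infty.$$

In (10), modes with variance well above the ridge count in full. Modes well below it are scored as nearly aligned, although they are unrelated. This is one way in which the eigenspectrum confounds comparisons between networks.

Formula (10) also shows that the remainder in (7) has the right order. Given $t\ge1$ and $\lambda>0$, take $N=\lceil t\rceil$, $b=t\lambda/10$ and $v_k=b/N$, and let $M-1$ be Poisson with mean $t$. Theorem 1 gives $\mathbb E\hat\rho^2\ge2b(\sqrt3-\sqrt2)^2\ge b/5$. Meanwhile $\rho_\lambda^2\le b^2/(2N\lambda)\le b/20$. Hence $\sqrt{\mathbb E\hat\rho^2}-\rho_\lambda\ge0.07\sqrt{t\lambda}$.

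## 5 Discussion

A plug-in shape distance can be read as a measurement at a resolution set by the number of stimuli. Two studies that use different numbers of stimuli apply different amounts of regularization, so they may disagree even when both have small error bars.

Two questions remain open. First, we proved (5) for a Poisson sample size, and for fixed $M$ we have only (6). We do not know whether $\mathbb E\hat\rho^2\ge\rho^2_{b/(M-1)}$ always holds. Second, when a few directions carry nearly all the variance, $b/M$ may overstate the effective ridge, and (7) says little about distances much smaller than $\sqrt b$. A sharper description in that regime would have to replace $b$ by the variance that the sample leaves unresolved.

## A Appendix: Background on Ridge-Regularized Distances

We use the following standard facts (Bhatia et al., 2019; Harvey et al., 2023). For $K=XX^\top$ and $K'=YY^\top$, the Bures distance $d_B$ satisfies

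$$d_B^2(K,K')=\min_Q\|X-YQ\|_F^2=\sup_{W\succ0}\operatorname{Tr}\big[(I-W)K+(I-W^{-1})K'\big],\tag{11}$$

where $Q$ ranges over orthogonal matrices. If $K,K'\succ0$, the supremum is attained at the unique $W\succ0$ with $WKW=K'$.

The matrix in (2) is $[X,\sqrt\lambda I]^\top[Y,\sqrt\lambda I]$. Thus $\beta_\lambda=d_B(K_i+\lambda I,K_j+\lambda I)$, and for $\lambda>0$,

$$2F_\lambda=\min_{W\succ0}\Big\{\operatorname{Tr}[WK_i]+\operatorname{Tr}[W^{-1}K_j]+\lambda\operatorname{pen}(W)\Big\},\tag{12}$$

where $\operatorname{pen}(W)=\operatorname{Tr}[W+W^{-1}-2I]\ge0$. The minimizer $W_\lambda$ is smooth in $\lambda$, and

$$W_\lambda(K_i+\lambda I)W_\lambda=K_j+\lambda I,\qquad\frac{d}{d\lambda}\,2F_\lambda=\operatorname{pen}(W_\lambda).\tag{13}$$

So every $V_\lambda(g)$ is nonincreasing in $\lambda$, starting from $V_0(g)=\rho^2$.

After padding with zero rows, any two choices of $[X,Y]$ differ by a left orthogonal factor. Neither operation changes (2). Taking $[X,Y]$ to be the square root of the joint second-moment matrix of $(h_i,h_j)$ shows that $F_\lambda$ is jointly continuous in that matrix and $\lambda$.

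For the upper bound in (3), use $d_B(K,K')\le\|K^{1/2}-K'^{1/2}\|_F$. On matrices $\succeq\lambda I$, the square root is $1/(2\sqrt\lambda)$-Lipschitz in Frobenius norm. For the lower bound, take optimally aligned factors $\tilde X,\tilde Y$ of the shifted kernels. They have operator norm at most $\sqrt{\lambda+s}$, and

$$K_i-K_j=\tilde X(\tilde X-\tilde Y)^\top+(\tilde X-\tilde Y)\tilde Y^\top.$$

## B Appendix: Proofs

### B.1 Proof of Lemma 1

Both sides are unchanged when $x$ and $y$ are exchanged, so we may assume $\|x\|_2^2\le b$. Choose an orthogonal $Q$ with $\|L+xy^\top\|_*=\operatorname{Tr}[QL]+y^\top Qx$. Put $T=I-Q$ and $v=Tx$.

Orthogonality gives $T+T^\top=TT^\top=T^\top T$. Since $v^\top Lv\le\|x\|_2^2\operatorname{Tr}[T^\top LT]$, we have

$$\operatorname{Tr}[QL]=\operatorname{Tr}L-\tfrac12\operatorname{Tr}[T^\top LT]\le\operatorname{Tr}L-\tfrac1{2b}v^\top Lv.$$

Also $x^\top v=\frac12\|v\|_2^2$, so

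$$y^\top Qx=x^\top y+(x-y)^\top v-\tfrac12\|v\|_2^2.$$

Adding the two displays gives

$$\|L+xy^\top\|_*\le\operatorname{Tr}L+x^\top y+(x-y)^\top v-\tfrac1{2b}v^\top(L+bI)v.$$

Maximizing the right-hand side over $v$ proves the lemma. ∎

### B.2 Proof of Theorem 1

We gradually replace the sample by a regularized copy of the population. The scheme is a Poisson interpolation of the kind used for diluted spin systems (Franz and Leone, 2003).

Fix a gain $g$, and put $x=g(z)h_i(z)$ and $y=h_j(z)/g(z)$. Then $\|x\|_2\|y\|_2\le b$. Let $X,Y$ be factors for this pair, as in Sec. 2. For $A\in\mathbb R^{N\times N}$ and $\tau\ge0$, define

$$H(A,\tau)=\begin{bmatrix}A+\tau X^\top Y&\sqrt{b\tau}\,X^\top\\ \sqrt{b\tau}\,Y&bI_n\end{bmatrix},\qquad\Psi(A,\tau)=\|H(A,\tau)\|_*-nb.$$

At the two ends, $\Psi(A,0)=\|A\|_*$ and $\Psi(0,t)=t\,F_{b/t}(gh_i,h_j/g)$.

**Step 1: a differential inequality.** We claim that for invertible $A$ and $\tau>0$,

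$$\mathbb E\,\Psi(A+xy^\top,\tau)-\Psi(A,\tau)\le\partial_\tau\Psi(A,\tau).\tag{14}$$

The Schur complement of $bI_n$ in $H=H(A,\tau)$ is $A$, so $H$ is invertible. Write $H=LO$ with $L\succ0$ and $O$ orthogonal. The nuclear norm is differentiable at $H$, with gradient $O$. Set

$$\bar X=\begin{bmatrix}X^\top\\0\end{bmatrix},\quad\bar Y=\begin{bmatrix}Y^\top\\0\end{bmatrix},\quad J=\begin{bmatrix}0\\I_n\end{bmatrix},\quad\Delta=\bar X-O\bar Y.$$

Let $\bar x,\bar y$ be $x,y$ padded with $n$ zeros. Then $\|H+\bar x\bar y^\top\|_*=\|L+\bar x(O\bar y)^\top\|_*$, and $\bar x-O\bar y$ has second-moment matrix $\Delta\Delta^\top$. By Lemma 1, the left side of (14) is at most

$$\operatorname{Tr}[\bar X^\top O\bar Y]+\frac b2\operatorname{Tr}\big[\Delta^\top(L+bI)^{-1}\Delta\big].\tag{15}$$

We now compute the right side of (14). We have $\partial_\tau H=\bar X\bar Y^\top+\frac12\sqrt{b/\tau}\,(\bar XJ^\top+J\bar Y^\top)$. Since $\bar X^\top J=\bar Y^\top J=0$,

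$$\partial_\tau\Psi=\operatorname{Tr}[\bar X^\top O\bar Y]+\tfrac12\sqrt{b/\tau}\,\operatorname{Tr}\big[\Delta^\top(OJ-J)\big].\tag{16}$$

Next, evaluate $HJ=LOJ$ and $OH^\top J=LJ$ from the definition of $H$:

$$LOJ=\sqrt{b\tau}\,\bar X+bJ,\qquad LJ=\sqrt{b\tau}\,O\bar Y+b\,OJ.$$

Subtracting gives $(L+bI)(OJ-J)=\sqrt{b\tau}\,\Delta$. Therefore (16) equals (15), which proves (14).

**Step 2: interpolation.** Let $S_m=\sum_{l\le m}h_i(z_l)h_j(z_l)^\top$. This is a sum of independent copies of $xy^\top$. Let $\xi$ be uniform on $(0,\epsilon)$ and independent of everything else. Almost surely, $\xi I+S_m$ is invertible for all $m$. With $\pi_m(u)=e^{-u}u^m/m!$, put

$$f(\tau)=\sum_{m\ge0}\pi_m(t-\tau)\,\mathbb E\,\Psi(\xi I+S_m,\tau),\qquad0\le\tau\le t.$$

The expectations grow at most linearly in $m$. Also $|\partial_\tau\Psi|\le\|\partial_\tau H\|_*$, which does not depend on $A$. So $f$ is continuous on $[0,t]$ and can be differentiated term by term on $(0,t)$. Using $\pi_m'=\pi_{m-1}-\pi_m$, with $\pi_{-1}=0$, we get

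$$f'(\tau)=\sum_{m\ge0}\pi_m(t-\tau)\,\mathbb E\big[\partial_\tau\Psi(\xi I+S_m,\tau)-\Psi(\xi I+S_{m+1},\tau)+\Psi(\xi I+S_m,\tau)\big].$$

This is nonnegative by (14), so $f(0)\le f(t)$. Since $\Psi$ is Lipschitz in $A$, letting $\epsilon\to0$ gives

$$\sum_{m\ge1}\pi_m(t)\,\mathbb E\|S_m\|_*\le t\,F_{b/t}(gh_i,h_j/g).$$

Because $m\pi_m(t)=t\pi_{m-1}(t)$, the left side is $t\,\mathbb E\|\hat\Sigma_{ij}\|_*$ when $M-1$ is Poisson with mean $t$. The empirical traces are unbiased, so $\mathbb E\hat\rho^2\ge V_{b/t}(g)$. Taking the supremum over $g$ proves (5).

**Step 3: fixed sample size.** Let $e_m$ be the value of $\rho^2-\mathbb E\hat\rho^2$ at sample size $m$. It lies in $[0,\rho^2]$ and is nonincreasing in $m$. With $p=\mathbb P[\mathrm{Poisson}(t)<M]$, inequality (5) gives

$$p\,e_M\le\sum_{m\ge1}\pi_{m-1}(t)\,e_m\le\rho^2-\rho^2_{b/t}.$$

This is the first claim in (6). It implies $e_M\le\rho^2-\rho^2_{b/t}+(1-p)\rho^2$. For $t=(1-\delta)M$, the Chernoff bound gives

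$$1-p\le e^{M(\delta+\log(1-\delta))}\le e^{-\delta^2M/2},$$

which proves the second claim. ∎

### B.3 Proof of Proposition 1

Fix $t$ and let $D\to\infty$. The empirical kernel of the appended neurons converges to $(\lambda t/M)I$. By bounded convergence, $\mathbb E\hat\rho^2$ tends to the mean of $\beta^2_{\lambda t/M}(f_i,f_j)$ computed under the empirical distribution.

This random variable is at most $2b_0$. As $t\to\infty$, it converges in probability to $\beta_\lambda^2(f_i,f_j)$, by the law of large numbers and the continuity in App. A. So $\mathbb E\hat\rho^2\to\beta_\lambda^2(f_i,f_j)$ if $D$ grows fast enough.

In the population, the appended neurons add the same direct summand to both kernels. This leaves every $\beta_\mu$ unchanged. Hence

$$\rho^2_{cb/t}\ge\beta^2_{cb/t}(f_i,f_j)\longrightarrow\beta^2_{c\lambda}(f_i,f_j).$$

For $c=1$, this and (5) prove the first claim. If $f_i$ and $f_j$ have different kernels, then $W_\mu\ne I$ in (13), so $\beta_\mu$ is strictly decreasing in $\mu$. This rules out $c<1$. ∎

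### B.4 Proof of Theorem 2

We average the near-optimal matrices in (11) over all samples, which produces a matrix for the population. We prove a stronger statement that is also used in App. B.5. Let $\mathcal G_\varepsilon$ be the set of gains with $\varepsilon/2\le g^2\le2/\varepsilon$.

**Lemma 2.** *Let $\mathbb E[M-1]=t$, $\lambda>0$ and $\varepsilon\in(0,1)$. Then*

$$\sup_{g\in\mathcal G_\varepsilon}V_\lambda(g)\ge(1-\varepsilon)\big(\mathbb E\hat\rho^2-2t\lambda/\varepsilon\big).$$

*If $M$ is fixed and $\mathcal E=\{\hat K_i+\hat K_j\succ4\lambda\varepsilon^{-2}I\}$, the supremum is also at least $(1-\varepsilon)\,\mathbb E[\hat\rho^2\mathbf 1_{\mathcal E}]$.*

To deduce (7), put $d=\sqrt{\mathbb E\hat\rho^2}$ and $q=\sqrt{2t\lambda}$. We may assume $q<d$. The choice $\varepsilon=q/d$ gives $\rho_\lambda^2\ge(d-q)^2$. For (8), choose $\varepsilon=2\sqrt{\lambda/\mu}$. It remains to prove the lemma.

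**Step 1: reduction to finitely many stimuli.** Partition $\mathcal Z$ into finitely many cells on which $(h_i,h_j)$ varies little, and replace the responses on each cell by a representative value. A gain for the discretized pair is also a gain for the original pair.

As the mesh shrinks, the change in $V_\lambda(g)$ vanishes uniformly over $g\in\mathcal G_\varepsilon$, by the continuity in App. A. The right-hand sides pass to the limit by bounded convergence and, since $\mathcal E$ is an open condition, by Fatou's lemma.

So assume there are $n$ stimuli with probabilities $p_z>0$, and use the factors $X,Y$ given in Sec. 2. Define $U\in\mathbb R^{M\times n}$ by $U_{mz}=\mathbf 1\{z_m=z\}/\sqrt{Mp_z}$. Then

$$\hat K_i=UK_iU^\top,\qquad\hat K_j=UK_jU^\top,\qquad\mathbb E[U^\top U]=I.$$

**Step 2: averaging.** Every $W\succ0$ has the form $W(\Gamma)=(I-\Gamma)(I+\Gamma)^{-1}$ for a symmetric $\Gamma$ with $\|\Gamma\|_{\rm op}<1$. With $\varphi(u)=2-2/(1+u)$, the objective in (11) becomes

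$$\Phi(\Gamma)=\operatorname{Tr}[\varphi(\Gamma)K_i]+\operatorname{Tr}[\varphi(-\Gamma)K_j].$$

Write $\hat\Phi$ for the same expression with the empirical kernels. Fix $\delta>0$. For each of the countably many possible samples, choose $\hat\Gamma$ with $\hat\Phi(\hat\Gamma)\ge\hat\rho^2-\delta$. When proving the second claim, instead set $\hat\Gamma=0$ outside $\mathcal E$.

Put $a=1-\varepsilon$ and $\Gamma=\mathbb E[U^\top\hat\Gamma U]$, so that $\|\Gamma\|_{\rm op}\le1$. Choi's (1974) inequality states that $\mathcal T(C)^{-1}\preceq\mathcal T(C^{-1})$ for a unital positive linear map $\mathcal T$ and a positive invertible $C$. Apply it with $\mathcal T(C)=\mathbb E[U^\top CU]$ and $C=I\pm a\hat\Gamma$. This gives $\Phi(a\Gamma)\ge\mathbb E\hat\Phi(a\hat\Gamma)$. For $|u|<1$,

$$\varphi(au)-a\varphi(u)=\frac{2a\varepsilon u^2}{(1+au)(1+u)}\ge\frac{a\varepsilon}2u^2.$$

Therefore

$$\Phi(a\Gamma)\ge a\,\mathbb E\hat\Phi(\hat\Gamma)+\frac{a\varepsilon}2\,\mathbb E\operatorname{Tr}\big[\hat\Gamma^2(\hat K_i+\hat K_j)\big].\tag{17}$$

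**Step 3: $\Gamma$ is close to a diagonal matrix.** Write $\Gamma=R+A$, where $R$ and $A$ come from the diagonal and off-diagonal entries of $\hat\Gamma$, respectively. Let $m$ be uniform on $\{1,\dots,M\}$, and write $\mathbb E_z$ for expectation given $z_m=z$. Then $R$ is diagonal, and

$$R_{zz}=\mathbb E_z\hat\Gamma_{mm},\qquad A_{zz'}=\sqrt{\frac{p_z}{p_{z'}}}\;\mathbb E_z\sum_{l\ne m}\hat\Gamma_{ml}\mathbf 1\{z_l=z'\}.$$

We have $\mathbb E_z\sum_{l\ne m}\mathbf 1\{z_l=z'\}=tp_{z'}$. Applying Cauchy–Schwarz and summing over $z'$ gives

$$(A^2)_{zz}\le t\,p_z\,\omega_z,\qquad\text{where }\ \omega_z=\mathbb E_z\sum_{l\ne m}\hat\Gamma_{ml}^2.$$

Moreover, $\omega_z+R_{zz}^2\le\mathbb E_z(\hat\Gamma^2)_{mm}\le1$. This implies $\omega_z/(1-a^2R_{zz}^2)\le\omega_z+R_{zz}^2$. Summing over $z$,

$$\operatorname{Tr}\big[(I-a^2R^2)^{-1}A^2\big]\le t\,\mathbb E\big[\operatorname{Tr}\hat\Gamma^2/M\big].\tag{18}$$

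**Step 4: the diagonal becomes a gain.** Let $W=W(a\Gamma)$ and $G=W(aR)^{1/2}$. The diagonal of $G$ defines a gain $g\in\mathcal G_\varepsilon$, and the pair $(gh_i,h_j/g)$ has factors $GX$ and $G^{-1}Y$. Using $G^{-1}WG^{-1}$ as a test matrix in (12) gives

$$V_\lambda(g)\ge\Phi(a\Gamma)-\lambda\operatorname{pen}(G^{-1}WG^{-1}).$$

The penalty equals $-\operatorname{Tr}[(W-G^2)(W^{-1}-G^{-2})]$. By the resolvent identity,

$$W-G^2=-2a(I+aR)^{-1}A(I+a\Gamma)^{-1},\qquad W^{-1}-G^{-2}=2a(I-a\Gamma)^{-1}A(I-aR)^{-1}.$$

So the penalty is

$$4a^2\operatorname{Tr}\big[(I-a^2R^2)^{-1}A(I-a^2\Gamma^2)^{-1}A\big]\le\frac{4a^2}{1-a^2}\operatorname{Tr}\big[(I-a^2R^2)^{-1}A^2\big].$$

Since $4a^2/(1-a^2)\le2a/\varepsilon$, combining this with (17) and (18) yields

$$\frac{V_\lambda(g)}a\ge\mathbb E\hat\Phi(\hat\Gamma)+\frac\varepsilon2\,\mathbb E\operatorname{Tr}\big[\hat\Gamma^2(\hat K_i+\hat K_j)\big]-\frac{2t\lambda}\varepsilon\,\mathbb E\big[\operatorname{Tr}\hat\Gamma^2/M\big].$$

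For the first claim, drop the middle term and use $\operatorname{Tr}\hat\Gamma^2\le M$. For the second, the middle term is at least $(2\lambda/\varepsilon)\,\mathbb E\operatorname{Tr}\hat\Gamma^2$. This outweighs the last term because $t<M$. Letting $\delta\to0$ completes the proof. ∎

### B.5 Proof of Theorem 3

The lower bound is (5). For the upper bound, apply Lemma 2 with $\varepsilon=\sqrt\eta$ and $\lambda=\eta b/t$. Since $\hat\rho^2\le2b$,

$$\sup_{g\in\mathcal G_\varepsilon}V_{\eta b/t}(g)\ge\mathbb E\hat\rho^2-4\varepsilon b.\tag{19}$$

Fix $g\in\mathcal G_\varepsilon$, and let $K_i,K_j$ now denote the kernels of $(gh_i,h_j/g)$. Their $k$th eigenvalues are at most $c/k$, where $c=2\eta b/\varepsilon=2\varepsilon b$. By (13),

$$\lambda W_\lambda^2\preceq K_j+\lambda I,\qquad\lambda W_\lambda^{-2}\preceq K_i+\lambda I.$$

So the $k$th largest eigenvalues of $W_\lambda$ and of $W_\lambda^{-1}$ are both at most $\sqrt{1+c/(\lambda k)}$.

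The function $\psi(w)=w+1/w-2$ increases on $[1,\infty)$ and is unchanged by $w\mapsto1/w$. Counting the eigenvalues above and below $1$ separately,

$$\operatorname{pen}(W_\lambda)\le2\sum_{k\ge1}\psi\Big(\sqrt{1+\tfrac c{\lambda k}}\Big)\le\frac{2c}\lambda\int_0^\infty\psi\big(\sqrt{1+1/u}\big)\,du=\frac{2c}\lambda.$$

The last step uses the antiderivative $2\sqrt{u(u+1)}-2u$. Integrating (13) from $\eta b/t$ to $b/t$ gives

$$V_{\eta b/t}(g)\le V_{b/t}(g)+4\varepsilon b\log(1/\eta)\le\rho_{b/t}^2+4\varepsilon b\log(1/\eta).$$

Together with (19), this proves the theorem. ∎

### B.6 Proof of Corollary 1

Put $\lambda=b/(M-1)$. A Poisson variable with integer mean is at most its mean with probability at least $1/2$ (Teicher, 1955). Taking $t=M-1$ in (6) therefore gives

$$\rho^2-\mathbb E\hat\rho^2\le2(\rho^2-\beta_\lambda^2)=4\big(F_\lambda-\operatorname{Tr}\Sigma_{ij}\big).\tag{20}$$

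Append the rows of $\Theta^{1/2}$ to both $X$ and $Y$, giving matrices $X',Y'$ with $n'=n+N$ rows. Let $C=X'^\top Y'=\Sigma_{ij}+\Theta$ and $\zeta=\operatorname{Tr}[\Sigma_\Delta C^{-1}]$. Let $H$ and $H'$ be the block matrices in (2) for the old and new factors.

Discarding off-diagonal blocks cannot increase the nuclear norm. Hence $\|H'\|_*\ge\|H\|_*-\operatorname{Tr}\Theta+N\lambda$, that is,

$$F_\lambda\le\|H'\|_*-n'\lambda+\operatorname{Tr}\Theta.\tag{21}$$

Set $u=Y'C^{-1/2}$ and $v=X'C^{-1/2}$. Then $v^\top u=I_N$ and $\frac12(\|u\|_F^2+\|v\|_F^2)=N+\zeta/2$. We can write

$$H'=\begin{bmatrix}C^{1/2}\\ \sqrt\lambda\,u\end{bmatrix}\begin{bmatrix}C^{1/2}\\ \sqrt\lambda\,v\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&\lambda(I-uv^\top)\end{bmatrix}.$$

The first term has nuclear norm at most $\operatorname{Tr}C+\lambda(N+\zeta/2)$.

For the second term, note that $uv^\top$ is idempotent of rank $N$. In a suitable orthonormal basis it equals $\left[\begin{smallmatrix}I&T\\0&0\end{smallmatrix}\right]$. Thus $\|uv^\top\|_*=\operatorname{Tr}(I+TT^\top)^{1/2}$ and $\|I-uv^\top\|_*=\operatorname{Tr}(I+T^\top T)^{1/2}$. It follows that

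$$\|I-uv^\top\|_*=n'-2N+\|uv^\top\|_*\le n'-N+\zeta/2.$$

So $\|H'\|_*-n'\lambda\le\operatorname{Tr}C+\lambda\zeta$. By (21), $F_\lambda-\operatorname{Tr}\Sigma_{ij}\le2\operatorname{Tr}\Theta+\lambda\zeta$, and (20) gives the general bound.

For the first bound in (9), take $\Theta=(\lambda\Sigma_\Delta/2)^{1/2}+\delta I$, use $C^{-1}\preceq\Theta^{-1}$, and let $\delta\to0$. The resulting constant is $8\sqrt2<12$. For the second bound, take $\Theta=0$. ∎

### B.7 Proof of Proposition 2

By Lemma 2's setting or directly from (2), a gain enters $F_\lambda$ only through the second moments of $(gh_i,h_j/g)$. We take the stimuli to be the $2^{2N}$ sign patterns and write a gain as $g=e^u$. If $H$ is the matrix in (2), the gain replaces it by $e^{-D}He^{D}$, where $D=0\oplus\operatorname{diag}(u)$.

Imaginary values of $u$ give unitary conjugations. Hadamard's three-lines theorem therefore shows that $u\mapsto\|e^{-D}He^D\|_*$ is log-convex along every line, and hence convex. This function is invariant under flipping the sign of any neuron, and such flips act transitively on the stimuli. By averaging, it suffices to consider constant $u$. Exchanging the networks sends a constant $u$ to $-u$, so $u=0$ is optimal and $\rho_\lambda=\beta_\lambda$.

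The two kernels have orthogonal ranges, and each has eigenvalues $v_k$. In particular they commute, so the Bures distance between their shifts is the Frobenius distance between the square roots. This is (10).

Now normalize so that $v_k=1/(k\ell_N)$, where $\ell_N=\sum_{k\le N}1/k$, and take $b=1$. Fix $c>0$, and put $\lambda=c/M$ and $k_*=1/(\lambda\ell_N)$. We use the bounds

$$v-2\sqrt{v\lambda}\le\big(\sqrt{v+\lambda}-\sqrt\lambda\big)^2\le\min\{v,\ v^2/(4\lambda)\}.$$

Both $\sum_{k\le k_*}\sqrt{v_k\lambda}$ and $\sum_{k>k_*}v_k^2/\lambda$ are $O(1/\ell_N)$. Splitting (10) at $k_*$ therefore gives

$$\rho^2_{c/M}=\frac{2\log k_*+O(1)}{\ell_N}\longrightarrow2\gamma.$$

Inequality (6) with $\delta=1/2$ now gives $\liminf\mathbb E\hat\rho^2\ge2\gamma$. Inequality (7) gives $\limsup\sqrt{\mathbb E\hat\rho^2}\le\sqrt{2\gamma}+\sqrt{2c}$ for every $c>0$. Hence $\mathbb E\hat\rho^2\to2\gamma$.

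Both empirical traces equal $1$, so the plug-in cosine similarity is $1-\hat\rho^2/2$. Its mean tends to $1-\gamma$. ∎
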